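# Margin-aware Domain Adaptation Bounds by Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Dhouib, Redko and Lartizien that bounds the target margin violation rate in unsupervised domain adaptation (DA). The proof reads the disagreement between two hypotheses as the risk of one of them rescaled by the margin of the other. One observation then handles both domains: shrinking a score cannot decrease its ramp loss. The argument needs neither the non-vanishing assumption nor the parameter constraint of the original theorem, and it proves a stronger inequality, with the same loss on both sides.

## 1. Introduction

A classifier is often trained on one distribution, the source, and applied to another, the target, for which no labels are available. Most guarantees in this setting bound the target risk by three terms: a source risk, a divergence between the unlabeled distributions, and the error of the best hypothesis common to both domains.

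Ben-David et al. (2010) proved such a bound for the 0-1 loss, and Mansour et al. (2009) treated symmetric losses that obey the triangle inequality. Margin losses fall outside this class. Zhang et al. (2019) used them to control the target misclassification rate, and Dhouib et al. (2020, Theorem 1) went on to control the target margin violation rate itself. We revisit this last theorem, with the following contributions:

1. We prove it from one monotonicity property of the ramp loss, under fewer assumptions and with a stronger conclusion.
2. We show that this property characterizes the $[0,1]$-valued losses for which the stronger conclusion holds.
3. We recover the associated optimal transport (OT) bound without duality, and obtain a version of it for the hinge risk.

Section 2 fixes the notation and states the theorem to be proved. Section 3.1 contains the complete proof, which uses no external result, and Section 3.2 treats the OT bound.

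## 2. Preliminary Knowledge

This section gathers the definitions, which follow Dhouib et al. (2020), and reviews the earlier arguments.

### 2.1. Problem setup and notations

The source and target domains $\mathcal S$ and $\mathcal T$ are probability distributions on $\mathcal X\times\{-1,1\}$, with marginals $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$ on $\mathcal X$. Let $\mathcal H$ and $\mathcal H'$ be nonempty classes of measurable functions from $\mathcal X$ to $[-1,1]$. We write $[\cdot]$ for an indicator and $t_+=\max(t,0)$.

For $\rho\ge0$ and $\beta>0$, the ramp loss and the margin violation loss are

$$l^{\rho,\beta}(t):=\min\Big\{1,\frac{(\rho+\beta-t)_+}{\beta}\Big\},\qquad l^{\rho,0}(t):=[t<\rho].$$

The ramp is non-increasing, equals $1$ for $t\le\rho$, and equals $0$ for $t\ge\rho+\beta$. In particular,

$$[t<\rho]\le l^{\rho,\beta}(t)\le[t<\rho+\beta].\tag{1}$$

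For $\rho,\beta\ge0$, the risk and the disagreement of real-valued functions on a domain $\mathcal P$ are

$$\epsilon^{\rho,\beta}_{\mathcal P}(h):=\mathbb E_{\mathcal P}\,l^{\rho,\beta}\big(yh(\mathbf x)\big),\qquad \epsilon^{\rho,\beta}_{\mathcal P}(h,f):=\mathbb E_{\mathcal P}\,l^{\rho,\beta}\big(f(\mathbf x)h(\mathbf x)\big).$$

### 2.2. Background on DA theory

For a class $\mathcal H$ of $\{-1,1\}$-valued hypotheses, the bound of Ben-David et al. (2010) is

$$\epsilon^{0,0}_{\mathcal T}(h)\le\epsilon^{0,0}_{\mathcal S}(h)+\sup_{g,g'\in\mathcal H}\big|\epsilon^{0,0}_{\mathcal S}(g,g')-\epsilon^{0,0}_{\mathcal T}(g,g')\big|+\lambda,\tag{2}$$

where $\lambda:=\inf_{f\in\mathcal H}\big(\epsilon^{0,0}_{\mathcal S}(f)+\epsilon^{0,0}_{\mathcal T}(f)\big)$. Their proof compares $h$ with a reference hypothesis $f$ on the target, changes domain, and compares again on the source. We keep this scheme. Zhang et al. (2019) applied it to a ramp loss, measuring disagreement with the predicted labels of $h$. Zhong et al. (2021) noted that the two comparisons can stand in for the triangle inequality.

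Dhouib et al. (2020) keep the real scores of $h$ and introduce

$$d^{\rho,\beta}_{h,\mathcal H'}(\mathcal D_{\mathcal S},\mathcal D_{\mathcal T}):=\sup_{h'\in\mathcal H'}\big|\epsilon^{\rho,\beta}_{\mathcal S}(h,h')-\epsilon^{\rho,\beta}_{\mathcal T}(h,h')\big|,$$

$$\lambda_\alpha:=\inf_{f\in\mathcal H'}\Big(\epsilon^{0,0}_{\mathcal T}(f)+\epsilon^{0,0}_{\mathcal S}(f)+\mathbb P_{\mathcal S}\big(|f(\mathbf x)|<\alpha\big)\Big).$$

They assume that the classes are compact, that every $h'\in\mathcal H'$ is almost surely nonzero on both domains, and that $\rho,\beta>0$ satisfy $\rho+\beta<\alpha<1$. Their main theorem states that, for all $h\in\mathcal H$,

$$\epsilon^{\rho,0}_{\mathcal T}(h)\le\epsilon^{\frac{\rho+\beta}{\alpha},0}_{\mathcal S}(h)+d^{\rho,\beta}_{h,\mathcal H'}(\mathcal D_{\mathcal S},\mathcal D_{\mathcal T})+\lambda_\alpha.\tag{3}$$

Their argument splits margin violation events with a product lemma: for nonnegative numbers, $st\le s't'$ implies $s\le s'$ or $t\le t'$. It combines the resulting probability bounds with the scheme above and with (1).

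We know of no other proof of (3); the survey of Redko et al. (2020) states it without one. Our comparisons refer to the argument as outlined in the body of Dhouib et al. (2020), since we have not consulted its supplementary material or the thesis of Dhouib (2020).

## 3. Bounding the Target Margin Risk by Rescaling

We first prove (3) through a stronger inequality, and then pass to the OT divergence. All proofs are given in full.

### 3.1. Bound with a single loss

The theorem below compares $h$ on the target with the rescaled hypothesis $\alpha h$ on the source.

**Theorem 1.** *For all $\rho,\beta,\alpha>0$ and all $h\in\mathcal H$,*

$$\epsilon^{\rho,\beta}_{\mathcal T}(h)\le\epsilon^{\rho,\beta}_{\mathcal S}(\alpha h)+d^{\rho,\beta}_{h,\mathcal H'}(\mathcal D_{\mathcal S},\mathcal D_{\mathcal T})+\lambda_\alpha.\tag{4}$$

*In particular, (3) holds.*

*Proof.* Write $l$ for $l^{\rho,\beta}$ and $d$ for the divergence term. For every real $u$,

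$$l(bu)\le l(au)\qquad\text{whenever }0\le a\le b.\tag{5}$$

Indeed, for $u\ge0$ this holds because $l$ is non-increasing, and for $u<0$ both sides equal $1$.

Fix $f\in\mathcal H'$ and put $u=yh(\mathbf x)$ and $v=yf(\mathbf x)\le1$, so that $vu=f(\mathbf x)h(\mathbf x)$. By (5), $l(u)\le l(vu)$ unless $v<0$, and $l(vu)\le l(\alpha u)$ unless $v<\alpha$. Since $0\le l\le1$,

$$\mathbb E_{\mathcal T}\,l(u)-\mathbb P_{\mathcal T}(v<0)\;\le\;\mathbb E_{\mathcal T}\,l(vu)\;\le\;\mathbb E_{\mathcal S}\,l(vu)+d\;\le\;\mathbb E_{\mathcal S}\,l(\alpha u)+\mathbb P_{\mathcal S}(v<\alpha)+d.$$

As $v<\alpha$ forces $v<0$ or $|f(\mathbf x)|<\alpha$, taking the infimum over $f$ gives (4). Applying (1) at $t=u$ on the left of (4) and at $t=\alpha u$ on the right gives (3). □

The earlier argument is also elementary, and both rest ultimately on the fact that multiplying by a nonnegative number preserves order. The saving is in the number of ingredients.

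First, the product lemma and the splitting of margin violation events are gone. The target step and the source step are the same inequality (5), at $(a,b)=(v,1)$ and at $(a,b)=(\alpha,v)$, and it holds whatever the sign of $u$.

Second, one loss is used along the whole chain, and (1) serves only to weaken the finished result. The threshold $(\rho+\beta)/\alpha$ does not have to be chosen: it is the point where $u\mapsto l(\alpha u)$ reaches zero.

Third, there are no side conditions to track. Since (5) allows $a=0$, the zeros of $f$ need no treatment. Compactness and the constraint $\rho+\beta<\alpha<1$ are never used.

**Remark 1.** Bound (4) can be arbitrarily small when (3) is vacuous. Let $\rho+\beta<\alpha<1$ and $0<\eta<1$. Take $\mathcal S=\mathcal T$ to be a point mass with label $1$, let $\mathcal H'=\{1\}$, and let $h\equiv(\rho+\beta-\eta\beta)/\alpha$. The divergence and $\lambda_\alpha$ vanish. The right-hand side of (4) equals $\eta$, while that of (3) equals $1$.

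The classical bound follows by a choice of parameters.

**Corollary 1.** *If $\mathcal H=\mathcal H'$ consists of $\{-1,1\}$-valued functions, then (4) implies (2).*

*Proof.* Take $\rho=\beta=\frac12$ and $\alpha=1$. The ramp agrees with the 0-1 loss on $\{-1,1\}$, and $\lambda_1=\lambda$. The divergence in (4) is at most the supremum in (2). □

The next result, which is not needed for Theorem 1, shows that (5) is exactly what the stronger bound requires.

**Proposition 1** (Admissible losses)**.** *Suppose that $\mathcal X\subseteq\mathbb R^p$ has at least two points, and let $l:[-1,1]\to[0,1]$ be measurable. Replace $l^{\rho,\beta}$ by $l$ in the two risks and the divergence of (4), leaving $\lambda_\alpha$ unchanged. The resulting bound holds for all domains, all classes and all $\alpha\in(0,1]$ if and only if (5) holds for all $|u|\le1$ and $0\le a\le b\le1$.*

*Proof.* The proof of (4) uses only (5) and $0\le l\le1$, which gives sufficiency.

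Conversely, we may assume $b>0$. Let $\mathcal S$ and $\mathcal T$ be point masses at $(\mathbf x_s,1)$ and $(\mathbf x_t,1)$, with $\mathbf x_s\ne\mathbf x_t$. Take $\alpha=1$, $\mathcal H=\{h\}$ and $\mathcal H'=\{f\}$, where

$$h(\mathbf x_s)=au,\qquad f(\mathbf x_s)=1,\qquad h(\mathbf x_t)=bu,\qquad f(\mathbf x_t)=a/b,$$

and both functions vanish elsewhere. Since $fh=au$ at both points, the divergence is zero. Also $\lambda_1=0$, so the bound reads $l(bu)\le l(au)$. □

### 3.2. A convex bound based on optimal transport

Let $\Pi$ be the set of distributions on $\mathcal X\times\mathcal X$ with marginals $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$. For $\mathcal D\in\Pi$, Dhouib et al. (2020) define

$$\Delta_{\mathcal H'}(h,\mathcal D):=\sup_{h'\in\mathcal H'}\mathbb E_{(\mathbf x_s,\mathbf x_t)\sim\mathcal D}\big|hh'(\mathbf x_s)-hh'(\mathbf x_t)\big|.$$

The first inequality below is their Proposition 1, which they derive from the dual and primal forms of the Wasserstein distance and the inf-sup inequality. The standard coupling estimate for Lipschitz functions is enough.

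**Proposition 2** (Transport and hinge bounds)**.** *Let $\rho,\beta,\alpha>0$ and $\rho'=(\rho+\beta)/\alpha$. For all $h\in\mathcal H$ and $\mathcal D\in\Pi$,*

$$d^{\rho,\beta}_{h,\mathcal H'}(\mathcal D_{\mathcal S},\mathcal D_{\mathcal T})\le\frac1\beta\Delta_{\mathcal H'}(h,\mathcal D),\tag{6}$$

$$\epsilon^{\rho,\beta}_{\mathcal T}(h)\le\frac\alpha\beta\,\mathbb E_{\mathcal S}\big(\rho'-yh(\mathbf x)\big)_++\frac1\beta\Delta_{\mathcal H'}(h,\mathcal D)+\lambda_\alpha.\tag{7}$$

*Proof.* The loss $l=l^{\rho,\beta}$ is $\frac1\beta$-Lipschitz, so for every $h'\in\mathcal H'$,

$$\big|\epsilon^{\rho,\beta}_{\mathcal S}(h,h')-\epsilon^{\rho,\beta}_{\mathcal T}(h,h')\big|=\big|\mathbb E_{\mathcal D}\big(l(hh'(\mathbf x_s))-l(hh'(\mathbf x_t))\big)\big|\le\frac1\beta\,\mathbb E_{\mathcal D}\big|hh'(\mathbf x_s)-hh'(\mathbf x_t)\big|.$$

Taking the supremum over $h'$ gives (6). The definition of the ramp gives $l(\alpha u)\le\frac\alpha\beta(\rho'-u)_+$. Inserting this and (6) into (4) gives (7). □

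Combining (3) with (6) and taking the infimum over $\mathcal D$ recovers the OT bound of Dhouib et al. (2020, Proposition 2). Their algorithm then minimizes the surrogate

$$J(h,\mathcal D)=\mathbb E_{\mathcal S}\big(\rho'-yh(\mathbf x)\big)_++\frac1\beta\Delta_{\mathcal H'}(h,\mathcal D).$$

In their parameter range $\alpha>\beta$, so (1) and (7) bound the target margin violation rate by $\frac\alpha\beta J(h,\mathcal D)+\lambda_\alpha$. Bounding the source term of (3) directly would not give this, because no constant multiple of $(\rho'-u)_+$ dominates $[u<\rho']$.

## 4. Conclusion and Future Perspectives

We derived the margin-aware DA bound, at full strength and under weaker assumptions, from the fact that shrinking a score cannot decrease its ramp loss. The same argument bounds the target ramp risk and gives a guarantee for the hinge objective of the original algorithm. It relies on the binary identity $fh=(yf)(yh)$, and a natural next question is which multi-class disagreements admit a similar reading as a rescaled risk.
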